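# Misspecified Sparse Advantages and Episode Returns: The Approximation Error Doubles at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Yang and Wang (2024) proved that if $Q^*$ is within $\epsilon$ of a sparse linear function at each of $H$ levels, then polynomially many episodes yield an $O(H\epsilon)$-optimal policy. Their algorithm uses the absolute size of $Q^*$ and the timing of rewards, although the optimal policy depends on neither. We ask what happens if $Q^*$ is sparse only up to an arbitrary function of the state, or if the learner sees only the total reward of each episode. Consider sparsity one, large dimension $d$, and the nearly linear number of episodes that their algorithm uses. We show that under either change the optimal error is $\Theta(2^H\epsilon)$. We also show that no polynomial sample size restores a polynomial dependence on the horizon: with $d^{O(1)}$ episodes, the error can still be $2^{H^{\Omega(1)}}\epsilon$. The lower bounds hold in deterministic systems with known transitions.

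## 1 Introduction

Features used in reinforcement learning (RL) rarely represent the optimal action-value function exactly. It is therefore important to know how much of a representation error $\epsilon$ reaches the learned policy. For dense linear features in dimension $d$, a sample-efficient learner can lose a factor of about $\sqrt d$, even in bandits (Du et al., 2020; Lattimore et al., 2020). Sparsity removes this loss. Dong and Yang (2023) obtained error $O(\epsilon)$ for bandits of constant sparsity. Du, Yang and Wang (2024) obtained $O(H\epsilon)$ for horizon $H$ and showed that this is optimal up to logarithmic factors.

The latter paper also identifies an obstacle. A bandit learner cannot estimate all rewards to accuracy better than $2\epsilon$ without trying most arms (their Theorem 1.2). Solving the levels one after another thus threatens an error of $2^H\epsilon$. Their algorithm avoids this with a Bellman test, which compares a predicted value with the next reward plus an optimistic prediction for the next level.

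That test needs information which is irrelevant to the decision problem. Moving reward from one step of a trajectory to another changes neither its total nor the optimal policy, but it can add a complicated function of the state to $Q^*$. This leads to the following question.

> *Is an error of $O(H\epsilon)$ still attainable if only the differences between actions are sparse, or if only the total reward of each episode is observed?*

It is not. The doubling that Du, Yang and Wang avoid becomes the exact information-theoretic rate.

### 1.1 Our Contributions

**Our Assumption.** The learner has a feature map $\phi(s,a)\in\mathbb R^d$ whose restriction to any $k$ coordinates has Euclidean norm at most one. This is the only consequence of $\|\phi\|\le1$ that the analysis of Du, Yang and Wang uses.

**Assumption 1.1.** There are $k$-sparse unit vectors $\theta_0^*,\dots,\theta_{H-1}^*$ and a function $b:\mathcal S\to\mathbb R$ such that
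$$|Q^*(s,a)-b(s)-\langle\phi(s,a),\theta_h^*\rangle|\le\epsilon$$
for every level $h$, state $s$ at that level, and action $a$.

Du, Yang and Wang take $b=0$ and observe every reward. We relax these conditions one at a time.

- In the **advantage model**, $b$ is arbitrary and unknown, and every reward is observed.
- In the **return model**, $b=0$, and the learner observes the states, the actions and the total reward of each episode.

Our lower bounds hold in each model separately. Our upper bounds hold when both relaxations are made together.

**The Doubling Is Necessary.** For $k=1$, the algorithm of Du, Yang and Wang achieves error $O(H\epsilon)$ with $\widetilde O(d)\,\mathrm{poly}(H,1/\epsilon)$ episodes. At that sample size, either relaxation increases the error exponentially.

**Theorem 1.2.** *Let $H\ge2$, $0<\epsilon\le2^{-H-1}$, $k=1$ and $d\ge(20H^3)^{72H}$. In either model, for every algorithm using at most $d^{1+1/(9H)}$ episodes, there is an instance on which its policy has suboptimality at least*
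$$(2^H-2)\epsilon$$
*with probability at least $0.9$.*

**The Doubling Is Sufficient.** A matching upper bound does not follow from ordinary backward induction. Each change of an early action creates a new distribution of later states, on which the later parameters have not been tested. We instead compare two policies that separate at a random level, choosing their distribution so that the effects of the later levels telescope.

**Theorem 1.3.** *Let $1\le L\le H$ be an integer, let $\epsilon_{\rm net},\epsilon_{\rm stat},\delta\in(0,1]$, and put $q=\binom dk(3/\epsilon_{\rm net})^k$. For $k=1$ one may instead take $\epsilon_{\rm net}=0$ and $q=2d$. Under Assumption 1.1, Algorithm 1 uses $\widetilde O(q^LH^5\epsilon_{\rm stat}^{-4})$ episodes and no individual rewards. With probability at least $1-\delta$, its suboptimality is at most*
$$2^{\lceil H/L\rceil}\bigl(17L(\epsilon+\epsilon_{\rm net})+8\epsilon_{\rm stat}\bigr).$$

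Taking $k=L=1$ and $\epsilon_{\rm stat}=\epsilon$ gives error $25\cdot2^H\epsilon$ from $\widetilde O(dH^5\epsilon^{-4})$ episodes. This matches Theorem 1.2 up to an absolute constant.

**The Hardness Result for Larger Sample Sizes.** Theorem 1.3 shows that more episodes reduce the base of the exponential. They do not make the dependence polynomial.

**Theorem 1.4.** *Let $H$ exceed an absolute constant, and let $1\le L,m\le H^{1/50}$ be integers. Let $k=1$, $\log d\ge(4L+2)^{4m}\log H$ and $0<\epsilon\le H^{-m/20}/4$. In either model, for every algorithm using at most $d^L$ episodes, there is an instance on which its policy has suboptimality at least*
$$(H^{m/20}-1)\epsilon$$
*with probability at least $0.9$.*

For fixed $L$, the amplification is superpolynomial in $H$ as soon as $d$ is. For large $d$ it reaches $2^{H^{\Omega(1)}}$. In particular, no algorithm with sample complexity $d^{O(1)}f(H,\epsilon)$ guarantees error $\mathrm{poly}(H)\epsilon$, whatever the function $f$.

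The difficulty comes from misspecification. A standard linear bandit argument gives the following bound.

**Proposition 1.5.** *Under Assumption 1.1 with $k=1$, suboptimality $\widetilde O\bigl(\sqrt{dH}(H\epsilon+\epsilon_{\rm stat})\bigr)$ is attainable with probability $1-\delta$ from $\widetilde O(dH^3\epsilon_{\rm stat}^{-2})$ episodes, without individual rewards.*

Thus, for $k=1$ and $\epsilon=0$, both models have polynomial sample complexity. The proposition also explains why our lower bounds need a large dimension.

### 1.2 Related Work

The closest work is Du, Yang and Wang (2024). We use their model and their discretization of the sparse parameters. Their lower bound is $\widetilde\Omega(H\epsilon)$. Like theirs, our lower bounds end with the counting argument behind the INDEX-QUERY problem of Du et al. (2020).

Weisz, Amortila and Szepesvári (2021) and Wang, Wang and Kakade (2021) proved exponential sample lower bounds for dense linear $Q^*$. In their instances, the visible signal shrinks geometrically unless the learner guesses a secret. We borrow that plan. Their secret is a single parameter, however, so the number of secrets is at most the number of candidates at one level. Our learner can afford to enumerate those candidates, and the secret must be spread across levels.

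Learning from total rewards was studied by Efroni, Merlis and Mannor (2021). Jia, Rakhlin and Xie (2025) showed that, offline and under concentrability, it costs only polynomial factors in $H$. Chen, Jia, Rakhlin and Xie (2025) gave online guarantees in which misspecification is multiplied by a coverability coefficient and a polynomial in $H$. They also proved an $e^{\Omega(d)}$ separation from per-step feedback for generalized linear rewards at horizon two. We assume no coverability, allow more episodes than there are candidates per level, and study amplification along the horizon.

Modelling action contrasts while leaving the baseline unrestricted is the approach of A-learning (Murphy, 2003; Robins, 2004). Shi et al. (2018) study its sparse version. The invariance of optimal policies under such baselines underlies reward shaping (Ng, Harada and Russell, 1999).

Our proofs also use several classical tools: the deletion method for graphs of large girth (Erdős, 1959), jackknife bias correction (Quenouille, 1956), sampling by random lines as in low-degree testing, and progress measured by the fraction of hypotheses eliminated (Littlestone, 1988).

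## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$. The notation $\widetilde O$ hides logarithmic factors in the displayed quantities and in $1/\delta$.

### 2.1 Reinforcement Learning

An MDP has disjoint levels $\mathcal S_0,\dots,\mathcal S_{H-1}$, a fixed initial state and a finite action set. Rewards are nonnegative. Their sum over an episode, the *return*, is at most one. The expected return of a policy $\pi:\mathcal S\to\mathcal A$ is $V^\pi$, and its suboptimality is $V^*-V^\pi$.

Define the true and predicted gaps by
$$\Delta^*(s,a)=\max_{a'}Q^*(s,a')-Q^*(s,a),\qquad \Delta_\theta(s,a)=\max_{a'}\langle\phi(s,a')-\phi(s,a),\theta\rangle .$$
Telescoping the Bellman equation gives
$$V^*-V^\pi=\mathbb E^\pi\sum_{h\in[H]}\Delta^*(s_h,a_h).\tag{1}$$

**Interacting with an MDP.** The learner runs adaptively chosen episodes from the initial state and then outputs a policy. Our algorithms need features only at visited states. In the lower bounds, the learner knows all features and all transitions.

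## 3 Hardness Results

In both hard instances, a secret sequence $z$ specifies one good action at each level. The advantage of that action may depend on its name and on the learner's earlier actions. We choose these advantages so that almost every secret gives almost the same return.

**Definition 3.1 (Mask).** A mask over the alphabet $[d]$ consists of a set of secrets $\mathcal Z\subseteq[d]^H$, numbers $B_h\ge0$, and functions $u_h:[d]^h\times[d]\to[-B_h,B_h]$. For an action sequence $a\in[d]^H$, put
$$\chi_h(a,v)=\begin{cases}B_h&v=a_h,\\ u_h(a_{<h},v)&v\ne a_h,\end{cases}\qquad S(a,z)=\sum_h\chi_h(a,z_h).$$
The *height* of the mask is $\Lambda=\sum_hB_h$. The sequence $a$ *exposes* $z$ if $|S(a,z)|>1$. The *leakage* $K$ is the largest number of secrets exposed by one sequence.

Scaling down the $B_h$ and $u_h$ gives a mask of any smaller height without increasing the leakage.

**Lemma 3.2.** *Given a mask and $0<\epsilon\le1/(2\Lambda+2)$, each model contains a family of deterministic instances with $k=1$, dimension $d$ and $d$ actions that has the following property. Every algorithm using $N$ episodes has, on some member, suboptimality at least $(\Lambda-1)\epsilon$ with probability at least $1-(N+1)K/|\mathcal Z|$.*

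*Proof.* The state at level $h$ is the history $a_{<h}$. For secret $z$, the reward at that level is $\epsilon(B_h+\chi_h(a,z_h))$. At the last level we add a correction $\epsilon(1-\bar S)$, where $\bar S$ is $S(a,z)$ clipped to $[-1,1]$. All rewards are nonnegative, and the return is at most $(2\Lambda+2)\epsilon\le1$.

Without the correction, every state at level $j$ has best reward $2\epsilon B_j$. The correction lies in $[0,2\epsilon]$. Hence $Q^*(a_{<h},a_h)$ is within $\epsilon$ of coordinate $z_h$ of the feature vector
$$\phi(a_{<h},a_h)_v=\epsilon\Bigl(1+B_h+\chi_h(a,v)+2\sum_{j>h}B_j\Bigr)\in[0,1].$$
This defines an instance of the return model with $\theta_h^*=e_{z_h}$.

For the advantage model, pay the whole return at the last level. This adds a function of the state to $Q^*$. The quantity $\epsilon u_h(a_{<h},z_h)$ is also a function of the state. Assumption 1.1 therefore holds with
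$$\phi(a_{<h},a_h)=\epsilon\bigl(B_h-u_h(a_{<h},a_h)\bigr)e_{a_h}.$$

In both families, the features are independent of $z$ and the return is the only informative observation. Playing $a=z$ earns at least $2\Lambda\epsilon$. A sequence that does not expose $z$ earns exactly $(\Lambda+1)\epsilon$.

Fix the algorithm's randomness, and answer every episode with $(\Lambda+1)\epsilon$. Its $N$ episodes and its output expose at most $(N+1)K$ secrets in total. For every other secret, the real execution is identical to this one and the output has suboptimality at least $(\Lambda-1)\epsilon$. Averaging over a uniform secret and over the randomness proves the lemma. ∎

The advantage-model features have Euclidean norm at most one. To obtain that normalization in the return model, divide the features, the rewards and $\epsilon$ by $\sqrt d$.

### 3.1 Hardness Result for Nearly Linear Sample Size

The chosen action at level $h$ contributes $B_h$ for every secret that contains it. We use all the later levels to cancel this contribution. A cancellation at level $j$ can depend on the secret only through $z_j$, so it also affects other secrets. Their new contributions are cancelled in turn by the levels after $j$. This suggests the recursion
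$$B_h=1+\sum_{j>h}B_j,\qquad\text{that is,}\qquad B_h=2^{H-1-h}.$$
Large girth keeps the cancellations from interfering.

**The Hard Instance.** Call a pair $(h,v)\in[H]\times[d]$ a *cell*. The incidence graph of $\mathcal Z$ joins each secret $z$ to its $H$ cells $(h,z_h)$.

**Lemma 3.3.** *For $H,d$ as in Theorem 1.2, there is a set of at least $d^{1+1/(8H)}$ secrets whose incidence graph has no cycle through at most $4H$ secrets.*

Fix such a set. Given $a$, call the cells $(h,a_h)$ *roots*. An *ascending path* is a simple path from a root to a cell along which the levels of the cells strictly increase. The *depth* of a cell is the least number of secrets on an ascending path to it. Roots have depth zero, and unreachable cells have infinite depth. Set
$$\chi_h(a,v)=\begin{cases}(-1)^tB_h&\text{if $(h,v)$ has finite depth $t$},\\0&\text{otherwise}.\end{cases}$$
For $v\ne a_h$, only roots at earlier levels matter. This is therefore a mask, of height $2^H-1$.

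**Lemma 3.4.** *This mask has leakage at most $H^3$.*

Both lemmas are proved in Appendix A.

**The Lower Bound.** For $N\le d^{1+1/(9H)}$,
$$\frac{(N+1)K}{|\mathcal Z|}\le2H^3d^{-1/(72H)}\le0.1.$$
Lemma 3.2 now gives Theorem 1.2. ∎

### 3.2 Hardness Result for Polynomial Sample Size

In the preceding instance, two coordinates determine the secret, so there are at most $d^2$ secrets. To obtain more, we take the secret to be a polynomial and its coordinates to be restrictions to hyperplanes.

Put $D=4L+2$, choose a prime $p\in[H^{2/5},2H^{2/5}]$, and let $\rho=p^{-1/8}$. For large $H$, the hypotheses of Theorem 1.4 imply
$$\rho\le\tfrac14,\qquad m\le\tfrac12\rho^{-1/2},\qquad D\le\rho^{-2},\qquad m(m+1)p^2\le H.\tag{2}$$

**The Hard Instance.** Let $\Omega=(\mathbb F_p^2)^{2m}$ be a product of $2m$ planes with coordinates $(X_i,Y_i)$. A secret is a $\kappa$-tuple of polynomials on $\Omega$, each of degree at most $D$ in every pair $(X_i,Y_i)$. We choose $\kappa$ below.

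Let $\mathcal L$ be the set of $p^2$ nonvertical lines in a plane. A *view* is a pair $v=(i,\ell)$ with $\ell\in\mathcal L$. The value $z_v$ is obtained from $z$ by substituting the equation of $\ell$ for $Y_i$. We regard $z_v$ as a function on $\Omega$. Each view has
$$d_0=p^{\kappa(D+1)\binom{D+2}2^{2m-1}}$$
possible values, which we identify with $[d_0]$. There are $d_0^{(D+2)/2}=d_0^{2L+2}$ secrets. We use two facts.

- **(F1)** Distinct values of a view agree on at most a $2mD/p\le\rho^5$ fraction of $\Omega$. This is the Schwartz–Zippel lemma.
- **(F2)** Any $D+1$ views from the same plane determine the secret. Indeed, a bivariate polynomial of degree at most $D<p$ that vanishes on $D+1$ distinct lines is zero.

We divide the views into two classes according to the parity of $i$. The next lemma says that matches in one class can be cancelled by much smaller functions of the other class.

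**Lemma 3.5.** *For every view $v$ in one class, fix a value $a_v$ and a coefficient $c_v\in[0,2/p^2]$. Put*
$$\sigma(z)=\sum_vc_v\mathbf 1[z_v=a_v].$$
*Call $z$ crowded if $z_v=a_v$ for more than $D$ views from a single plane. There are functions $u_{v'}$, indexed by the views of the other class, such that $|u_{v'}|\le\rho/p^2$ and*
$$\Bigl|\sigma(z)+\sum_{v'}u_{v'}(z_{v'})\Bigr|\le2\rho^{m+1}$$
*for every $z$ that is not crowded. Such $z$ also satisfy $\sigma(z)\le\rho^{13}$.*

The proof, in Appendix A.3, first replaces $\sigma$ by a smooth function bounded by $\rho$. Each view of the other class estimates this function from its own hyperplane. Successive planes then correct the bias of those estimates.

The mask has stages $t=0,\dots,m$. Stage $t$ has one level for each view $(i,\ell)$ with $i\equiv t\pmod2$. At that level, the secret's coordinate is $z_{(i,\ell)}$ and $B_h=\rho^t/p^2$. Any remaining levels have coordinate $0$ and $B_h=0$.

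The contribution of stage $t$ to $S(a,z)$ is $U_t(z)+\sigma_t(z)$, where
$$U_t(z)=\sum_vu_v(z_v),\qquad \sigma_t(z)=\sum_v\bigl(\rho^t/p^2-u_v(a_v)\bigr)\mathbf 1[z_v=a_v].$$
Set $u_v=0$ in stage $0$. Once stage $t<m$ has been played, apply Lemma 3.5 to $\rho^{-t}\sigma_t$. Multiply the resulting functions by $\rho^t$ and use them in stage $t+1$. They obey the required bound and depend only on earlier actions.

**The Lower Bound.** If $z$ is crowded in no stage, then
$$|S(a,z)|\le\sum_{t<m}|\sigma_t(z)+U_{t+1}(z)|+\sigma_m(z)\le\frac{2\rho^{m+1}}{1-\rho}+\rho^{m+13}\le\rho^m.$$
By (F2), at most $m(m+1)p^{2D+2}$ secrets are crowded in some stage. Multiplying all $B_h$ and $u_h$ by $\rho^{-m}$ gives a mask with
$$\Lambda\ge p^{m/8}\ge H^{m/20},\qquad K\le m(m+1)p^{2D+2}.$$
Scale its height down to $H^{m/20}$.

Since $d\ge p^{D^{4m}}$, the choice $\kappa=1$ gives $d_0\le d$. Take the largest $\kappa$ with $d_0\le d$. Then $d<d_0^2$, so $|\mathcal Z|\ge d^{L+1}$. Also $20K\le p^{2D+3}\le d$. Hence $(d^L+1)K/|\mathcal Z|\le0.1$. Applying Lemma 3.2 and padding the features with zeros proves Theorem 1.4. ∎

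## 4 Main Algorithm

**Overview.** Take an $\epsilon_{\rm net}$-net of the unit sphere on each support of size $k$, and let $\mathcal P$ be the union of these nets. We can ensure $|\mathcal P|\le q$. Put $\bar\epsilon=\epsilon+\epsilon_{\rm net}$. Some $z^*\in\mathcal P^H$ satisfies Assumption 1.1 with error $\bar\epsilon$.

Divide the levels into $n=\lceil H/L\rceil$ consecutive blocks of length at most $L$. In this section we write a hypothesis in $\mathcal P^H$ as $z=(z_0,\dots,z_{n-1})$, where $z_j$ lists the parameters of block $j$. Each $z_j$ has at most $q^L$ possible values.

A hypothesis $y$ defines a greedy policy $\pi_y$, with ties broken by a fixed rule. Write $V^y$ for its value, and set
$$w_j(y,v)=\mathbb E^{\pi_y}\sum_{h\in\text{block }j}\Delta_{v_h}(s_h,a_h),\qquad W(y,z)=\sum_jw_j(y,z_j)\in[0,2H].$$
Thus $W(y,z)$ is the suboptimality of $\pi_y$ according to $z$. By definition,
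$$w_j\ge0,\qquad w_j(y,y_j)=0,\qquad w_j(y,\cdot)\text{ depends only on }y_{\le j}.\tag{3}$$

If $z$ is correct, then $V^y+W(y,z)$ is nearly the same for all $y$. We test this through
$$\Gamma_{y,y'}(z)=V^{y'}+W(y',z)-V^y-W(y,z).$$

**Lemma 4.1.** *For every $y$, we have $|V^*-V^y-W(y,z^*)|\le2H\bar\epsilon$. If $y$ and $y'$ agree before block $j$, then*
$$|\Gamma_{y,y'}(z^*)|\le\tau_j:=4L(n-j)\bar\epsilon.$$

Let $\mu$ be a distribution over hypotheses. Write $\mu_j$ for its $j$th marginal and $\mu^{j,v}=\mu(\cdot\mid z_j=v)$. For $T\subseteq[n]$, we use two sampling procedures.

- **Draw$(\mu,T)$.** Start with $\nu=\mu$. For $i=0,\dots,n-1$, draw $y_i\sim\nu_i$, and if $i\in T$, replace $\nu$ by $\mu^{i,y_i}$. Return $y$.
- **Fork$(\mu,T)$**, for $T\ne\emptyset$. Run two copies of Draw$(\mu,T)$ that share their draws before block $\max T$ and use independent randomness from that block on. Return both results.

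Each replacement of $\nu$ discards the previous conditioning. Conditioning on only one block at a time is what keeps the sample size nearly linear in $q^L$.

The parameters are
$$\alpha=2^n(8L\bar\epsilon+3\epsilon_{\rm stat}),\qquad \beta=\frac{\epsilon_{\rm stat}^2}{36H^2q^L},$$
$$J=\Bigl\lceil\frac{H\ln q+\ln(2/\delta)}{\beta}\Bigr\rceil,\qquad M=\Bigl\lceil\frac{32H^2}{\epsilon_{\rm stat}^2}\ln\frac{24JHq}{\delta}\Bigr\rceil.$$

> **Algorithm 1: Elimination by Forked Policies**
>
> 1. Set $\Theta=\mathcal P^H$.
> 2. Repeat the following $J$ times, or until $\Theta$ is empty.
>    - Let $\mu$ be uniform on $\Theta$, and sample $y^0\sim\mathrm{Draw}(\mu,\emptyset)$.
>    - Choose a nonempty $T\subseteq[n]$ uniformly. Put $j=\max T$ and sample $(y,y')\sim\mathrm{Fork}(\mu,T)$.
>    - Run each of $\pi_{y^0},\pi_y,\pi_{y'}$ for $M$ episodes. Compute empirical versions $\widehat V,\widehat W,\widehat\Gamma$.
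>    - Delete every $z\in\Theta$ for which **(i)** $\widehat\Gamma_{y,y'}(z)>\tau_j+\epsilon_{\rm stat}$ or **(ii)** $\widehat W(y^0,z)\le2\alpha+\epsilon_{\rm stat}$.
> 3. Among the policies $\pi_{y^0}$ that were run, return one with the largest empirical value.

Rule (i) removes hypotheses that contradict the data. Rule (ii) removes hypotheses according to which a good policy has already been found.

The main step of the analysis is the following inequality. Its $2^n-1$ terms are the source of the doubling.

**Lemma 4.2.** *For nonempty $T$, let $e(T)=\mathbb E\,\Gamma_{y,y'}(\tilde z)$, where $(y,y')\sim\mathrm{Fork}(\mu,T)$, $j=\max T$, and $\tilde z$ is a fresh draw from $\mu^{j,y_j}$. For independent $y^0\sim\mathrm{Draw}(\mu,\emptyset)$ and $z\sim\mu$,*
$$\mathbb E\,W(y^0,z)\le\sum_{\emptyset\ne T\subseteq[n]}e(T).$$

**Sample Complexity.** The algorithm uses at most $3JM=\widetilde O(q^LH^5\epsilon_{\rm stat}^{-4})$ episodes. Let $E$ be the event that every computed $\widehat V$ and $\widehat W$ is within $\epsilon_{\rm stat}/4$ of its true value.

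**Lemma 4.3.** *With probability at least $1-\delta$, the event $E$ holds and $\Theta$ is empty when the algorithm stops.*

Lemmas 4.1–4.3 are proved in Appendix B.

**Suboptimality of the Returned Policy.** Assume the conclusion of Lemma 4.3. Every $\widehat\Gamma$ is then within $\epsilon_{\rm stat}$ of $\Gamma$, so by Lemma 4.1 rule (i) never deletes $z^*$. Hence rule (ii) deletes it. In that iteration $W(y^0,z^*)\le2\alpha+2\epsilon_{\rm stat}$.

By Lemma 4.1 and the accuracy of $\widehat V$, the returned policy has suboptimality at most
$$2\alpha+2H\bar\epsilon+3\epsilon_{\rm stat}\le2^n(17L\bar\epsilon+8\epsilon_{\rm stat}),$$
where we used $H\le Ln\le L2^{n-1}$. This proves Theorem 1.3. ∎

**Implications.** For $k=1$, consider the exponent of $d$ in the sample size that is needed to guarantee error $\mathrm{poly}(H)\epsilon$. In the model of Du, Yang and Wang it is at most one. In either of our models it is at least $\Omega(H^{1/50})$ by Theorem 1.4, and at most $O(H/\log H)$ by Theorem 1.3.

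## 5 Conclusion

The $O(H\epsilon)$ guarantee for sparse $Q$-learning requires both a model of the absolute action values and access to individual rewards. Without either one, the optimal error for sparsity one and nearly linear sample size is $\Theta(2^H\epsilon)$. It remains superpolynomial in $H$ at every polynomial sample size.

Our bounds match only in the first regime. For $d^L$ episodes with fixed $L\ge3$ and large $d$, the optimal amplification lies between $2^{H^{\Omega(1)}}$ and $O(L)\,2^{O(H/L)}$, and we have not determined it. Algorithm 1 also maintains exponentially many hypotheses, and we leave open whether its guarantee can be achieved in polynomial time.

## A Proofs in Section 3

### A.1 Proof of Lemma 3.3

Draw $n_0=\lceil2d^{1+1/(8H)}\rceil$ independent uniform elements of $[d]^H$. A cycle through $j\ge2$ of them specifies samples $z^1,\dots,z^j$ and levels $h_1,\dots,h_j$ with $z^i_{h_i}=z^{i+1}_{h_i}$ and $h_i\ne h_{i+1}$, where indices are cyclic. These $j$ equalities involve $2j$ distinct random coordinates, so they hold with probability $d^{-j}$.

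The expected number of cycles through at most $4H$ samples is therefore at most
$$\sum_{j=2}^{4H}(n_0H/d)^j\le4H(3H)^{4H}\sqrt d\le d.$$
Choose an outcome with at most $d$ such cycles, and delete one sample from each. At least $d^{1+1/(8H)}$ samples remain. They are distinct, since $H\ge2$ and two equal samples would form a cycle. ∎

### A.2 Proof of Lemma 3.4

Fix $a$. Call a secret $z$ *exceptional* if there are two simple paths from roots to $z$, each containing at most $H$ secrets, that enter $z$ through different cells.

Joining two such paths gives a non-backtracking walk with at most $2H-1$ secrets. By the girth condition, it is a simple path between two distinct roots. It is also the only path that short between those roots, since two of them would contain a cycle with at most $4H-2$ secrets. There are thus at most $\binom H2(2H-1)\le H^3$ exceptional secrets.

Suppose that $z$ is not exceptional. If none of its cells has finite depth, then $S(a,z)=0$. Otherwise, let $c=(h,z_h)$ be its earliest cell of finite depth, and let $t$ be that depth.

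No ascending path to $c$ contains $z$, because the cell preceding $z$ would be an earlier cell of $z$ with finite depth. We may therefore extend a shortest ascending path to $c$ through $z$. This has two consequences. First, $z$ is entered through $c$ by a path from a root with at most $H$ secrets. Second, every later cell $c'$ of $z$ has depth at most $t+1$.

Now take any ascending path to $c'$. If it avoided $z$, appending $z$ would show that $z$ is exceptional. So the path contains $z$, and for the same reason it enters $z$ through $c$. It consequently contains at least $t+1$ secrets. All later cells of $z$ thus have depth exactly $t+1$, and
$$S(a,z)=(-1)^t\Bigl(B_h-\sum_{j>h}B_j\Bigr)=(-1)^t.$$
Only exceptional secrets can be exposed. ∎

### A.3 Proof of Lemma 3.5

Number the $m$ planes of the other class by $[m]$. A *restriction* is an element $\varrho\in(\mathcal L\cup\{*\})^m$. It confines plane $j$ to the line $\varrho_j$, with $*$ denoting the whole plane. Write $\mathbf *=(*,\dots,*)$.

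For a real function $G$ of restrictions, let $T_jG$ be $G$ evaluated with coordinate $j$ replaced by $*$. Put $\partial_j=I-T_j$. For $A\subseteq[m]$, let $T_A$ and $\partial_A$ be the products of these commuting operators over $j\in A$. Define
$$\|G\|_A=\max_{\varrho_{[m]\setminus A}}\ \mathbb E_{\varrho_A\in\mathcal L^A}\,|\partial_AG(\varrho)|,$$
where the expectation is uniform and the maximum allows both lines and $*$. Call $G$ *$\lambda$-smooth* if $\|G\|_A\le\lambda^{|A|}$ for every $A$. For $A=\emptyset$ this means $|G|\le1$.

**Claim A.1.** *Let $f:\Omega\to[0,1]$, and let $x(\varrho)$ be its mean over the points allowed by $\varrho$. Then $x$ is $p^{-1/2}$-smooth.*

*Proof.* For a function $g$ on a plane, let $(Rg)(\ell)$ be its mean on $\ell$ minus its mean on the plane. The heights of a uniform nonvertical line above the $p$ abscissas are uniform and pairwise independent. Hence $\mathbb E(Rg)^2\le\mathbb Eg^2/p$.

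Fix $\varrho$ outside $A$, and average $f$ over all planes outside $A$ subject to that restriction. This gives a function $\bar f$ with values in $[0,1]$, and $\partial_Ax=R^{\otimes A}\bar f$. Its $L^1$ norm is at most its $L^2$ norm, which is at most $p^{-|A|/2}$. ∎

**Claim A.2.** *The product of a $\lambda$-smooth function and a $\lambda'$-smooth function is $(\lambda+\lambda')$-smooth.*

*Proof.* Iterating $\partial_j(GG')=(\partial_jG)G'+(T_jG)(\partial_jG')$ gives
$$\partial_A(GG')=\sum_{C\subseteq A}(T_{A\setminus C}\partial_CG)(\partial_{A\setminus C}G').$$
In each term, the first factor does not depend on $\varrho_{A\setminus C}$. Take absolute values, average first over $\varrho_{A\setminus C}$, and then over $\varrho_C$. The term contributes at most $\|G\|_C\|G'\|_{A\setminus C}$. The binomial theorem finishes the proof. ∎

**Claim A.3.** *If $G$ is $\lambda$-smooth with $\lambda\le1$, there are functions $g_j:\mathcal L\to[-1,1]$ such that*
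$$\Bigl|G(\mathbf *)-\sum_{j\in[m]}\mathbb E_\ell\,g_j(\ell)\Bigr|\le\lambda^m.$$
*Moreover, $g_j(\ell)$ is a fixed linear combination of values $G(\varrho)$ with $\varrho_j=\ell$.*

*Proof.* With $\varrho_{<j}$ uniform in $\mathcal L^j$, set
$$g_j(\ell)=(-1)^j\,\mathbb E\,\partial_{[j]}G(\varrho_{<j},\ell,*,\dots,*),\qquad \eta_j=(-1)^j\,\mathbb E\,\partial_{[j]}G(\varrho_{<j},*,\dots,*).$$
Then $\eta_0=G(\mathbf *)$ and $\eta_{j+1}=\eta_j-\mathbb E_\ell g_j(\ell)$. Smoothness gives $|g_j|\le\lambda^j$ and $|\eta_m|\le\lambda^m$. ∎

We now prove the lemma. Fix any secret $z$. For each view $v$ in the given class, let $x_v(\varrho)$ be the fraction of points allowed by $\varrho$ at which $z_v$ and $a_v$ agree. Put
$$\gamma_v=1-e^{-mc_v/\rho},\qquad \Phi=1-\prod_v(1-\gamma_vx_v^m),\qquad G=\frac1m\sum_{i=1}^m\frac{\Phi^i}{i}.$$
There are $mp^2$ such views, so (2) gives $\bar\gamma:=\sum_v\gamma_v\le2m^2/\rho\le\rho^{-2}/2$.

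*Step 1: $G$ is $\rho$-smooth.* Since $p^{-1/2}=\rho^4$, Claims A.1 and A.2 show that $x_v^m$ is $m\rho^4$-smooth. So is $1-x_v^m$, because $x_v^m\in[0,1]$.

Let $\mathcal R$ contain each view $v$ independently with probability $\gamma_v$. Then
$$1-\Phi=\mathbb E\prod_{v\in\mathcal R}(1-x_v^m).$$
For $s\ge0$ and an integer $t\ge1$, expanding one factor gives
$$\mathbb E(|\mathcal R|+s)^t\le(\bar\gamma+s)\,\mathbb E(|\mathcal R|+s+1)^{t-1}.$$
Hence $\mathbb E|\mathcal R|^t\le(\bar\gamma+m)^t\le\rho^{-2t}$ for $t\le m$. By Claim A.2, every nonempty $A$ satisfies
$$\|\Phi\|_A\le\mathbb E(|\mathcal R|m\rho^4)^{|A|}\le(m\rho^2)^{|A|}.$$
Also $\Phi\in[0,1]$. Each $\Phi^i$ with $i\le m$ is therefore $m^2\rho^2$-smooth, and $m^2\rho^2\le\rho$. The coefficients defining $G$ are nonnegative and sum to at most one, so $G$ is $\rho$-smooth.

*Step 2: $\rho G(\mathbf *)$ approximates $\sigma(z)$.* Suppose that $z$ is not crowded. Then $\sigma(z)\le2mD/p^2\le\rho^{13}$. Put
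$$\Phi_0=1-\prod_v\bigl(1-\gamma_v\mathbf 1[z_v=a_v]\bigr)=1-e^{-m\sigma(z)/\rho}\le\rho.$$
By (F1), $x_v(\mathbf *)^m$ is within $\rho^{5m}$ of $\mathbf 1[z_v=a_v]$. Thus
$$|\Phi(\mathbf *)-\Phi_0|\le\bar\gamma\rho^{5m}\le\rho^m/2.$$
The logarithmic series gives
$$\frac{\sigma(z)}\rho=\frac1m\sum_{i\ge1}\frac{\Phi_0^i}{i}.$$
The terms with $i>m$ sum to at most $\rho^{m+1}/(1-\rho)\le\rho^m/3$. The sum of the first $m$ terms is a $1$-Lipschitz function of $\Phi_0$ on $[0,1]$. It follows that
$$|\sigma(z)-\rho G(\mathbf *)|\le\rho^{m+1}.\tag{4}$$

*Step 3: each view computes its own share.* Apply Claim A.3 to $G$. The number $g_j(\ell)$ depends on $z$ only through values $z_v(\omega)$ with $\omega_j\in\ell$. Each such value equals $z(\omega')$, where $\omega'$ differs from $\omega$ only in the plane of $v$. That plane is not plane $j$, so $\omega'_j\in\ell$. Therefore $g_j(\ell)$ is a function of $z_{(j,\ell)}$ alone, and we may define
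$$u_{(j,\ell)}(z_{(j,\ell)})=-\rho\,g_j(\ell)/p^2.$$
Step 1 holds for every secret, so these functions are bounded by $\rho/p^2$ everywhere. Their sum is within $\rho^{m+1}$ of $-\rho G(\mathbf *)$. Together with (4), this proves the lemma. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

The baseline cancels in the definition of $\Delta^*$. Hence the gap predicted by $z^*$ at level $h$ equals $\Delta^*+\zeta_h$ for a function with $|\zeta_h|\le2\bar\epsilon$. By (1),
$$V^y+W(y,z^*)-V^*=\sum_h\mathbb E^{\pi_y}\zeta_h(s_h,a_h).$$
This proves the first assertion. For the second, subtract the identities for $y'$ and $y$. Terms before block $j$ cancel. At most $L(n-j)$ terms remain, each of absolute value at most $4\bar\epsilon$. ∎

### B.2 Proof of Lemma 4.2

For nonempty $T$ with maximum $j$, define
$$\psi(T)=\mathbb E\,w_j(y',y_j),\qquad(y,y')\sim\mathrm{Fork}(\mu,T).$$

Let $T$ be any subset of $[n]$, possibly empty. Sample $y\sim\mathrm{Draw}(\mu,T)$, and then sample $\tilde z$ from the final measure $\nu$. Suppose that $i$ exceeds every element of $T$. Conditionally on $y_{<i}$, the values $y_i$ and $\tilde z_i$ are independent draws from $\nu_i$. This is exactly how $\mathrm{Fork}(\mu,T\cup\{i\})$ generates its two values at block $i$. Since $w_i(y,\cdot)$ depends only on $y_{\le i}$,
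$$\mathbb E\,w_i(y,\tilde z_i)=\psi(T\cup\{i\}).\tag{5}$$

Now fix a nonempty $T$ with maximum $j$, and expand $e(T)$ using (3).

- The two policies have the same law, so $\mathbb E[V^{y'}-V^y]=0$.
- They agree before block $j$, so those blocks contribute zero.
- Since $\tilde z_j=y_j$, block $j$ contributes $\psi(T)$.
- By nonnegativity and (5), each block $i>j$ contributes at least $-\psi(T\cup\{i\})$.

Consequently,
$$e(T)\ge\psi(T)-\sum_{i>\max T}\psi(T\cup\{i\}).$$
Sum over all nonempty $T$. Every set with at least two elements appears once with each sign. Only the singletons remain, and (5) with $T=\emptyset$ gives
$$\sum_Te(T)\ge\sum_i\psi(\{i\})=\mathbb E\,W(y^0,z).\qquad∎$$

### B.3 Proof of Lemma 4.3

Each policy that is run gives one empirical return and at most $Hq$ empirical gaps. All are averages of variables in $[0,2]$. By Hoeffding's inequality, each deviates from its mean by more than $\epsilon_{\rm stat}/(4H)$ with conditional probability at most $2\exp(-M\epsilon_{\rm stat}^2/(32H^2))$. A union bound over at most $6JHq$ estimates gives $\Pr(E)\ge1-\delta/2$.

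Consider an iteration with $\Theta\ne\emptyset$, and condition on the past. Define
$$\mathcal B=\{z\in\Theta:\ \Gamma_{y,y'}(z)>\tau_j+2\epsilon_{\rm stat}\ \text{ or }\ W(y^0,z)\le2\alpha\}.$$
If this iteration's estimates are accurate, all of $\mathcal B$ is deleted. We claim that
$$\mathbb E\,\mu(\mathcal B)\ge\beta.\tag{6}$$

If $\mathbb E\,W(y^0,z)\le\alpha$ for $z\sim\mu$, then Markov's inequality gives $\mathbb E\,\mu(\mathcal B)\ge1/2\ge\beta$. Otherwise, Lemma 4.2 gives $\sum_Te(T)>\alpha$. We also have
$$\sum_T\tau_{\max T}=4L\bar\epsilon\sum_{j\in[n]}2^j(n-j)\le8L\bar\epsilon\,2^n.$$
Averaging over the uniform choice of $T$, with $\tilde z\sim\mu^{j,y_j}$, we obtain
$$\mathbb E[\Gamma_{y,y'}(\tilde z)-\tau_j]\ge3\epsilon_{\rm stat}.$$
Since $\Gamma\le2H+1\le3H$, it follows that
$$\mathbb E\,\mu^{j,y_j}(\mathcal B)\ge\gamma:=\epsilon_{\rm stat}/(3H).$$

It remains to remove the conditioning. For fixed $T$, we have $\mathbb E\nu=\mu$ throughout Draw. Indeed, this identity implies that $y_i$ has law $\mu_i$, and then $\mathbb E\mu^{i,y_i}=\mu$. In particular, $y_j$ has law $\mu_j$, which has at most $q^L$ atoms. Thus
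$$\Pr\bigl[\mu_j(y_j)<\gamma/(2q^L)\bigr]\le\gamma/2.$$
Outside this event, $\mu^{j,y_j}(\mathcal B)\le(2q^L/\gamma)\mu(\mathcal B)$. Hence $\mathbb E\,\mu(\mathcal B)\ge\gamma^2/(4q^L)=\beta$, which proves (6).

Let $N_t$ be the number of surviving hypotheses after $t$ iterations if all estimates so far are accurate, and zero otherwise. By (6),
$$\mathbb EN_J\le(1-\beta)^Jq^H\le\delta/2.$$
The probability that $E$ holds and some hypothesis survives is therefore at most $\delta/2$. ∎

## C Additional Proofs

### C.1 Proof of Proposition 1.5

This is the usual elliptical potential argument (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Use the notation of Section 4 with $L=1$ and $q=2d$. Put
$$\widehat F(y,z)=\widehat V^y+\widehat W(y,z),\qquad\eta=2H\epsilon+\epsilon_{\rm stat}.$$
We may assume $\eta\le1$. Run each policy below for $\widetilde O(H^2\epsilon_{\rm stat}^{-2})$ episodes. As in Appendix B.3, with probability $1-\delta$ all estimates are accurate to $\epsilon_{\rm stat}/4$. Lemma 4.1 then gives $|\widehat F(y,z^*)-V^*|\le\eta$ for every policy that is run.

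Run an arbitrary $y^0$. For $t=1,\dots,J$, choose and run a hypothesis $y^t$ maximizing $\widehat F(y^0,z)$ subject to
$$|\widehat F(y^0,z)-\widehat F(y^s,z)|\le2\eta\qquad(1\le s<t).$$
The hypothesis $z^*$ is always feasible.

Let $\iota(z)\in\{0,1\}^{qH}$ be the concatenation of the one-hot encodings of the $H$ parameters. There is a vector $X_t\in[-3,3]^{qH}$ such that
$$\widehat F(y^0,z)-\widehat F(y^t,z)=\langle X_t,\iota(z)\rangle\quad\text{for all }z.$$
The choice of $y^t$ and the identity $\widehat W(y^t,y^t)=0$ imply
$$V^*-V^{y^t}\le\langle X_t,\iota(y^t)\rangle+2\eta.$$

Set $\Sigma_t=(4\eta^2/H)I+\sum_{1\le s<t}X_sX_s^\top$. Feasibility gives $\|\iota(y^t)\|_{\Sigma_t}\le2\eta\sqrt t$. If $\|X_t\|_{\Sigma_t^{-1}}>1$ for every $t\le J$, then
$$2^J\le\frac{\det\Sigma_{J+1}}{\det\Sigma_1}\le\Bigl(1+\frac{9JH}{4\eta^2}\Bigr)^{qH}.$$
This fails for a suitable $J=O(qH\log(qH/\eta))$. By Cauchy–Schwarz, some $t\le J$ therefore has $V^*-V^{y^t}\le2\eta(\sqrt J+1)$. Returning the policy with the largest empirical value loses at most a further $\epsilon_{\rm stat}/2$. ∎
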